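# Fuzzy Difference-in-Discontinuities with Many Cohorts: A Sharp First-Stage Threshold in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far Wald-type inference on the fuzzy difference-in-discontinuities estimand can be extended from two cohorts to $K$. The estimand is a sum of $K$ Wald ratios with known weights, and the estimated jumps are independent across cohorts and Gaussian with known covariances. If every first-stage concentration parameter is at most $(2-\varepsilon)\log K$, then any confidence set with coverage $1-\alpha$ at all parameter values has infinite length with probability at least $1-\alpha-o(1)$. If every one is at least $(2+\varepsilon)\log K$, a recentered interval with that coverage is asymptotically as short as the Wald interval. Strength of order $\log K$ remains necessary for uniform estimation at the Wald rate when the effects are known to be bounded and the first stages are known up to a factor of three. The standard procedures fall well short of this limit. The Wald interval can require strength of larger order than $K$. The smallest critical value that makes the profiled Anderson–Rubin test valid for all within-cohort covariances exceeds the $\chi^2_1$ quantile for every $K\ge3$, and equals $(1+o(1))\sqrt K$.

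**Keywords:** Fuzzy Difference-in-Discontinuities, Weak Identification, Lower Bounds, Anderson–Rubin Test.
**JEL classification:** C12, C13, C26.

## 1 Introduction

This paper asks how strong the first stages must be when a fuzzy difference-in-discontinuities design combines many cohorts. Galindo-Silva, Somé and Tchuente (2021), henceforth GST, separate a new policy from an older one that shares its cutoff by subtracting one cohort's Wald ratio from another's. The two ratios come from independent samples, so GST add the variances and suggest a Wald interval. Their application also uses several placebo years and ethnicity-by-education subgroups. Averaging over comparison years or subgroups gives a weighted sum of $K$ ratios. A finer partition makes the identifying assumptions more credible, but it weakens each first stage.

We work in the Gaussian approximation that underlies GST's interval. Let $F_k$ be the squared mean of the first-stage $t$-statistic in cell $k$. Call a confidence set valid if it has the nominal coverage whatever the first stages and effects are.

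Our main result locates the limit of valid inference at $F_k=2\log K$. Below this level, no valid set has finite length with probability above $\alpha+o(1)$ (Theorem 1). Above it, one valid interval has asymptotically the Wald length (Theorem 3). For unequal first stages, Wald length is attainable at every confidence level if and only if the smallest absolute first-stage $t$-statistic diverges in probability (Corollary 1). The order $\log K$ persists for estimation with bounded effects and first stages bounded away from zero (Theorem 2).

We then compare the usual procedures with this limit. The coverage of the Wald interval can tend to zero when the $F_k$ are far above $\log K$ but small relative to $K$ (Proposition 1). Profiling the Anderson–Rubin (AR) statistic gives a valid set, but its best constant critical value is $(1+o(1))\sqrt K$ (Theorem 4). Projection uses a critical value close to $K$, and the $\chi^2_1$ value already fails with three cells.

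Difference-in-discontinuities is due to Grembi, Nannicini and Troiano (2016), and Millán-Quijano (2020) also studies its fuzzy version. Picchetti, Pinto and Shinoki (2026) develop inference for sharp designs. Leventer and Nevo (2026) aggregate sharp discontinuities over several periods, and our estimand is the fuzzy counterpart of theirs. Feir, Lemieux and Marmer (2016) and Noack and Rothe (2024) treat a weak first stage for a single ratio.

With a fixed number of nuisance parameters, robust inference is available through projection (Dufour and Taamouti, 2005) or two-step tests (D. Andrews, 2017). The profiled AR test has correct size with reduced degrees of freedom under homoskedastic or Kronecker covariances (Guggenberger et al., 2012, 2024), but not in general (Lee, 2015). I. Andrews and Mikusheva (2016) bound such statistics through the curvature of the null set. Work on many weak instruments (Mikusheva and Sun, 2022; Boot and Nibbering, 2024; Yap, 2024) concerns a common effect, or an average whose weights depend on the first stages. Our weights are fixed by the design, so a weak cell cannot be discounted. To our knowledge, neither the threshold nor the critical value for this problem has been determined before.

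Several of our tools are borrowed. Theorem 1 combines the argument of Gleser and Hwang (1987) and Dufour (1997) with the truncated likelihood ratios of sparse detection (Ingster, 1997). Theorem 2 uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Theorem 3 symmetrizes the Mills-ratio estimator of Voinov and Nikulin (1993) and I. Andrews and Armstrong (2017). As in Lee et al. (2022), its critical value depends on a first-stage statistic.

Section 2 proves the lower bounds and constructs the interval. Section 3 treats the standard procedures, and Section 4 concludes.

## 2 Theory: Inference on a Policy Effect in the Presence of Many Cohorts

Consider $K$ cells, each a cohort or a subgroup of a cohort. In cell $k$, the mean outcome jumps by $a_k$ at the cutoff and take-up jumps by $b_k\ne0$. For known nonzero weights $w_k$, the estimand is

$$\tau=\sum_{k=1}^K w_k\theta_k,\qquad \theta_k=a_k/b_k .$$

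GST's estimand has $K=2$ and $w=(1,-1)$. We take the causal interpretation of $\tau$ as given.

**Assumption 1.** The estimated jumps satisfy $(\hat a_k,\hat b_k)\sim N((a_k,b_k),\Sigma_k)$, where $\Sigma_k$ is known and positive definite.

This is the usual large-sample description of local linear estimators whose smoothing bias is negligible.

**Assumption 2.** The pairs $(\hat a_k,\hat b_k)$ are independent across cells.

This describes disjoint groups in repeated cross-sections. Both assumptions are maintained throughout.

A *design* is a value of $(K,w,\Sigma,a,b)$. A confidence set $\mathcal C$, jointly measurable and possibly randomized, is *valid* if $P(\tau\in\mathcal C)\ge1-\alpha$ for all $(a,b)$ with every $b_k\neq 0$. Its length $|\mathcal C|$ is its Lebesgue measure. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_p=\Phi^{-1}(1-p/2)$. The letter $C$ denotes absolute constants.

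It is convenient to decorrelate each pair. With $\rho_k=\operatorname{Cov}(\hat a_k,\hat b_k)/\operatorname{Var}(\hat b_k)$, define

$$X_k=\frac{\hat b_k}{\operatorname{sd}(\hat b_k)}\sim N(\mu_k,1),\qquad U_k=\frac{w_k(\hat a_k-\rho_k\hat b_k)}{\operatorname{sd}(\hat b_k)}\sim N(u_k,\omega_k^2).$$

These $2K$ variables are independent, and $\tau=\tau_0+\sum_k u_k/\mu_k$, where $\tau_0=\sum_k w_k\rho_k$ is known. The Wald interval is $\hat\tau_W\pm z_\alpha\hat V^{1/2}$, where

$$\hat\tau_W=\tau_0+\sum_k\frac{U_k}{X_k},\qquad \hat V=\sum_k\Big(\frac{\omega_k^2}{X_k^2}+\frac{U_k^2}{X_k^4}\Big).$$

The population counterpart of $\hat V$ is $V=\sum_kV_k$, with $V_k=\omega_k^2/\mu_k^2+u_k^2/\mu_k^4$.

Finally, let $F_k=\mu_k^2$, $m=\min_k|X_k|$ and $N(\ell)=\sum_kP(|X_k|\le\ell)$. Independence gives

$$1-e^{-N(\ell)}\le P(m\le\ell)\le N(\ell).\tag{1}$$

### 2.1 Fuzzy Difference-in-Discontinuities: Lower Bounds

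The following theorem applies to every valid procedure.

**Theorem 1** (Impossibility of finite confidence sets). *Consider a sequence of designs.*

*a) If $m$ does not tend to infinity in probability, there is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, all valid sets satisfy $\limsup P(|\mathcal C|=\infty)>0$.*

*b) If $K\to\infty$ and $\max_k|\mu_k|\le\sqrt{2\log K}+x$ for a fixed real $x$, then, for each $\alpha\in(0,1)$, all valid sets satisfy*

$$\limsup P(|\mathcal C|<\infty)\le\alpha/\Phi(-x).$$

*In particular, this limit superior is at most $\alpha$ if $\max_kF_k\le(2-\varepsilon)\log K$ for a fixed $\varepsilon>0$.*

**Proof.** Changing the sign of $(U_k,X_k)$ where needed, we may assume $\mu_k>0$. Let $B=\{|\mathcal C|<\infty\}$, and let $Q_k$ be the law of the data when $\mu_k$ is replaced by zero.

We first show that $Q_k(B)\le\alpha$. For large $t$, put $r=t-\tau_0-\sum_{j\ne k}u_j/\mu_j$. Replace $(u_k,\mu_k)$ by $(u_k,u_k/r)$ if $u_k\ne0$, and by $(1/r,1/r^2)$ otherwise. The new design has estimand $t$, and its law converges to $Q_k$ in total variation as $t\to\infty$. Hence $\liminf_{t\to\infty}Q_k(t\in\mathcal C)\ge1-\alpha$. By Fubini's theorem,

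$$\liminf_{t\to\infty}E_{Q_k}\big|\mathcal C\cap[t,t+1]\big|\ge1-\alpha .$$

The integrand is at most one and tends to zero on $B$. Thus $Q_k(B)\le\alpha$.

Next, let $\Lambda_k=dQ_k/dP=\phi(X_k)/\phi(X_k-\mu_k)$. For probability weights $\pi_k$ and an interval $I$ with standard normal probability $q$, define

$$W=\sum_k\pi_k\Lambda_k1\{X_k\in I\}.$$

The summands are independent and nonnegative. If each is at most $h$, then

$$EW=q,\qquad \operatorname{Var}W\le hq,\qquad E[W1_B]\le\sum_k\pi_kQ_k(B)\le\alpha.\tag{2}$$

For part a), (1) gives $\ell,c>0$ such that $N(\ell)\ge c$ along a subsequence. Put $p_k=P(|X_k|\le\ell)$, $\pi_k=p_k/N(\ell)$ and $I=[\ell,\ell+1]$. Let $y\in I$. If $\mu_k\ge\ell+1$, then $\phi(y-\mu_k)\ge p_k/(2\ell)$. Otherwise $\phi(y-\mu_k)\ge p_k\phi(\ell+1)$. So (2) holds with $h=\max\{2\ell,1/\phi(\ell+1)\}/c$.

For $\alpha<\alpha_0:=q$, the Cauchy–Schwarz inequality now gives

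$$(q-\alpha)^2\le (E[W1_{B^c}])^2\le(q^2+hq)\,P(B^c),$$

which proves a).

For part b), fix $\delta>0$ and take $\pi_k=1/K$ and $I=(x+\delta,\infty)$. For large $K$, we have $|\mu_k-x-\delta|\le\sqrt{2\log K}-\delta$ for all $k$. On $\{X_k\in I\}$, therefore,

$$\frac{\Lambda_k}{K}\le\frac1K e^{(\mu_k-x-\delta)^2/2}\le e^{-\delta\sqrt{2\log K}+\delta^2/2}\to0 .$$

By (2), $W\to\Phi(-x-\delta)$ in $L^2$, so $\limsup P(B)\le\alpha/\Phi(-x-\delta)$. Let $\delta\to0$. For the last statement, let $x\to-\infty$. ∎

Part b) covers designs in which the first stages are exactly equal across cohorts, as in GST's Assumption 4′(iii). If that equality is known, $\tau$ is a single ratio and the bound does not apply. Testing the equality is not a substitute for knowing it, because a procedure that pools after a pretest is itself subject to Theorem 1.

The proof uses one hidden cell with a vanishing first stage and a very large effect. A researcher with a binary outcome may rule out such cells. The next theorem shows that the order $\log K$ survives.

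**Theorem 2** (Lower bound with bounded effects and known strength). *Let $K\to\infty$, $\Sigma_k=I_2$, $|w_k|=1/K$ and $1\le F\le(\log K)/50$. Let $\mathcal P$ contain the designs with $\sqrt F\le b_k\le3\sqrt F$ and $1/3\le\theta_k\le1$ for all $k$. Then $V^{1/2}\le(2/K)^{1/2}$ on $\mathcal P$, but every estimator $T$ satisfies*

$$\liminf_{K\to\infty}\ \sup_{\mathcal P}P\big(|T-\tau|\ge K^{-0.44}\big)\ge\tfrac12 .$$

**Proof.** The bound on $V=\sum_kw_k^2(1+\theta_k^2)/b_k^2$ is immediate.

Let $n=\lceil(\log K)/3\rceil$, $a_k=\sqrt F$ and $b_k=\sqrt F(2-\cos\psi_k)$. Under the priors $\Pi_\pm$, the angles $\psi_k\in[0,2\pi]$ are independent with densities $(1\pm\operatorname{sign}(w_k)\cos n\psi)/(2\pi)$. We have

$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos n\psi}{2-\cos\psi}\,d\psi=\frac{(2-\sqrt3)^n}{\sqrt3},\qquad \frac{\log(2+\sqrt3)}3<0.439 .$$

The two prior means of $\tau$ thus differ by at least $K^{-0.439}/C$. Its prior standard deviations are at most $K^{-1/2}$. It therefore suffices to show that the total variation distance between the two marginal laws of the data tends to zero.

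The law of $\hat a_k$ does not depend on the prior. The two densities of $\hat b_k-2\sqrt F$ are $p\pm g$, where, for uniform $\psi$,

$$p(y)=E\,\phi(y+\sqrt F\cos\psi),\qquad g(y)=E\big[\cos n\psi\;\phi(y+\sqrt F\cos\psi)\big].$$

Jensen's inequality gives $p\ge e^{-F/4}\phi$. Hence

$$H^2:=\int\big(\sqrt{p+g}-\sqrt{p-g}\big)^2\le2\int\frac{g^2}{p}\le2e^{F/4}\int\frac{g^2}\phi .$$

Let $\psi'$ be an independent copy of $\psi$. Then $\psi+\psi'$ and $\psi-\psi'$ are independent and uniform modulo $2\pi$. With $I_n$ the modified Bessel function,

$$\int\frac{g^2}{\phi}=E\big[\cos n\psi\,\cos n\psi'\,e^{F\cos\psi\cos\psi'}\big]=I_n(F/2)\,I_0(F/2)\le e^F\Big(\frac{eF}{4n}\Big)^n.$$

The last step uses $I_n(y)\le e^y(y/2)^n/n!$ and $n!\ge(n/e)^n$. Since $eF/(4n)\le3e/200<e^{-3.19}$, we obtain $KH^2\le2K^{1.025-3.19/3}\to0$. Squared Hellinger distance is subadditive over independent cells, so the total variation distance tends to zero. ∎

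### 2.2 Estimation and Inference

We now show that the threshold of Theorem 1 is attained. Replace $1/x$ in the Wald estimator by the bounded odd function

$$R(x)=\operatorname{sign}(x)\,\frac{\Phi(-|x|)}{\phi(x)},\qquad\text{and set}\qquad\hat\tau=\tau_0+\sum_kU_kR(X_k).$$

The signs of the first stages need not be known. For $x>0$, the classical Mills-ratio inequalities give

$$\max\{0,\;x^{-3}-3x^{-5}\}\le 1/x-R(x)\le x^{-3}.\tag{3}$$

Let $\tilde V$ be $\hat V$ with each $X_k$ replaced by $\max\{|X_k|,1\}$, so that $\tilde V=\hat V$ when $m\ge1$.

**Lemma 1** (Normal approximation, uniformly in $K$). *If $\mu_*=\min_k|\mu_k|\ge1$, then $(\hat\tau-\tau)/\sqrt V=G+\Delta$, where $G\sim N(0,1)$ and*

$$E\Delta^2\le\sum_kF_ke^{-F_k}+\frac C{\mu_*^2},\qquad E\Big|\frac{\tilde V}V-1\Big|\le\frac C{\mu_*}.$$

**Proof.** By symmetry, take all $\mu_k>0$. Let $X=\mu+\xi$, with $\xi\sim N(0,1)$ and $\mu\ge1$. Integration by parts gives

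$$ER(X)=2e^{-\mu^2/2}\int_0^\infty\Phi(-x)\sinh(\mu x)\,dx=\frac{1-e^{-\mu^2/2}}{\mu}.\tag{4}$$

Put $r(X)=R(X)-1/\mu+\xi/\mu^2$. On $\{|\xi|\le\mu/2\}$, (3) and the identity $1/X-1/\mu+\xi/\mu^2=\xi^2/(\mu^2X)$ give $|r|\le(8+2\xi^2)/\mu^3$. The complementary event has probability at most $2e^{-\mu^2/8}$, and $|r|\le3+|\xi|$ there. Hence

$$Er(X)^2\le C\mu^{-6},\qquad E(R(X)-1/\mu)^2\le C\mu^{-4}.\tag{5}$$

Write $U_k=u_k+\omega_k\zeta_k$ and $X_k=\mu_k+\xi_k$. Define

$$G=V^{-1/2}\sum_k\big(\omega_k\zeta_k/\mu_k-u_k\xi_k/\mu_k^2\big),$$

which is standard normal. Then $\sqrt V\Delta$ is the sum of the independent terms $u_kr(X_k)+\omega_k\zeta_k(R(X_k)-1/\mu_k)$.

By (5), the $k$th term has variance at most $CV_k/\mu_k^2$. By (4), its mean is at most $\sqrt{V_k}\,\mu_ke^{-\mu_k^2/2}$ in absolute value. Summing the variances, and applying Cauchy–Schwarz to the means, gives the first bound.

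The same split at $|\xi|=\mu/2$ gives $E\big|\mu^j/\max\{|X|,1\}^j-1\big|\le C/\mu$ for $j=2,4$. In addition,

$$E|U_k^2-u_k^2|/\mu_k^4\le(2|u_k|\omega_k+\omega_k^2)/\mu_k^4\le2V_k/\mu_k.$$

Since $U_k$ and $X_k$ are independent, the $k$th term of $\tilde V$ is within $CV_k/\mu_k$ of $V_k$ in $L^1$. ∎

By Lemma 1, $(\hat\tau-\tau)/\sqrt V$ is asymptotically standard normal whenever $K\to\infty$ and $\min_kF_k\ge(1+\varepsilon)\log K$. The order $\log K$ in Theorem 2 therefore cannot be raised.

A valid interval must also allow for undetected weak cells. For a constant $A$, define

$$\mathcal C^*=\begin{cases}\hat\tau\pm z_{\alpha-A/\sqrt m}\;\hat V^{1/2}&\text{if }A/\sqrt m<\alpha,\\ \mathbb R&\text{otherwise.}\end{cases}$$

**Theorem 3** (A valid interval of Wald length). *There is an absolute constant $A$ such that $\mathcal C^*$ is valid for every $\alpha\in(0,1)$ and every $(K,w,\Sigma)$. Along any sequence of designs with $m\to\infty$ in probability, we have $\hat V/V\to1$ and $|\mathcal C^*|/(2z_\alpha\hat V^{1/2})\to1$ in probability, and $(\hat\tau-\tau)/\hat V^{1/2}$ is asymptotically standard normal.*

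**Proof.** Fix a design and define $\ell_*>0$ by $N(\ell_*)=1/2$. The proof has three steps.

First, $m$ rarely overstates $\ell_*$. We claim that

$$P(m>2\ell)\le16/\ell^2\qquad\text{for all }\ell\ge\ell_*.\tag{6}$$

If some $|\mu_k|\le3\ell/2$, this follows from Chebyshev's inequality. Otherwise, for $|y|\le\ell$ and all $k$,

$$\phi(y+\ell/2-|\mu_k|)\ge e^{\ell^2/8}\phi(y-|\mu_k|).$$

Integrating over $y$ and summing over $k$ gives $N(2\ell)\ge e^{\ell^2/8}N(\ell)\ge\ell^2/16$. Then (6) follows from (1).

Second, suppose $\ell_*\ge4$. Each $P(|X_k|\le\ell_*)$ is at most $1/2$, so $\mu_*\ge\ell_*-1$. Each is also at least $\phi(\mu_k)$, so $\sum_ke^{-F_k/2}\le C$. Therefore

$$\sum_kF_ke^{-F_k}\le C\max_kF_ke^{-F_k/2}\le C/\ell_*^2.$$

Lemma 1 now gives

$$E\Delta^2\le C/\ell_*^2,\qquad E|\tilde V/V-1|\le C/\ell_*.\tag{7}$$

Let $\delta=\ell_*^{-1/2}\le1/2$. Outside an event of probability $C\delta$, both $|\Delta|$ and $|\tilde V/V-1|$ are at most $\delta$. There, $|\hat\tau-\tau|>z\tilde V^{1/2}$ implies $|G|>z(1-\delta)-\delta$. For every $z\ge0$,

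$$P\big(z(1-\delta)-\delta<|G|\le z\big)\le2\delta\phi(0)+2\delta z\phi(z/2)\le C\delta .$$

Thus, for an absolute constant $C_1$ and all $p\in(0,1)$,

$$P\big(|\hat\tau-\tau|>z_p\tilde V^{1/2}\big)\le p+C_1\ell_*^{-1/2}.\tag{8}$$

Third, take $A=\max\{3,\sqrt2(C_1+2)\}$ and $m_0=(A/\alpha)^2$. Coverage can fail only when $m>m_0$. If $2\ell_*\le m_0$, then (6) bounds that probability by $64/m_0^2\le\alpha$.

If $2\ell_*>m_0$, then $\ell_*>4$. On $\{m_0<m\le2\ell_*\}$, we have $\hat V=\tilde V$ and the critical value is at least $z_p$, with $p=\alpha-A(2\ell_*)^{-1/2}$. By (6) and (8),

$$P(\tau\notin\mathcal C^*)\le16\ell_*^{-2}+\alpha-A(2\ell_*)^{-1/2}+C_1\ell_*^{-1/2}\le\alpha .$$

Finally, if $m\to\infty$ in probability, then $\ell_*\to\infty$ by (1). The limit statements follow from (7). ∎

**Corollary 1** (The exact condition). *For a sequence of designs, the following are equivalent:*

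*(i) $m\to\infty$ in probability;*

*(ii) for each $\alpha\in(0,1)$, some valid sets have finite length with probability tending to one;*

*(iii) for each $\alpha\in(0,1)$, some valid sets have length $(1+o_p(1))\,2z_\alpha\hat V^{1/2}$.*

*These conditions hold if $\min_k|\mu_k|-\sqrt{2\log K}\to\infty$, and hence if $K\to\infty$ and $\min_kF_k\ge(2+\varepsilon)\log K$.*

**Proof.** Theorem 3 shows that (i) implies (iii), and (iii) implies (ii). Theorem 1a) shows that (ii) implies (i). The last claim follows from (1) and $N(\ell)\le K\Phi(\ell-\min_k|\mu_k|)$. ∎

## 3 Application: The Wald and Anderson–Rubin Procedures

### 3.1 The Wald Interval

Above the threshold, the Wald interval has the right length but can have the wrong center. The cause is the accumulation of bias familiar from many-instrument models (Bekker, 1994).

**Proposition 1** (Coverage of the Wald interval). *Let $\Sigma_k=I_2$, $|w_k|=1/K$, $b_k=\sqrt F$ and $\theta_k=\operatorname{sign}(w_k)$, with $K\to\infty$ and $F\ge3\log K$. The coverage of the Wald interval tends to $0$ if $F/K\to0$, and to $1-\alpha$ if $F/K\to\infty$.*

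**Proof.** Here $V=2/(KF)$, and $X_k$ and $KU_k$ are $N(\sqrt F,1)$. With probability tending to one, they all lie in $[0.08\sqrt F,2\sqrt F]$. By (3),

$$\frac{\hat\tau_W-\hat\tau}{\sqrt V}=\frac1{\sqrt V}\sum_kU_k\Big(\frac1{X_k}-R(X_k)\Big)$$

then lies between two positive constant multiples of $\sqrt{K/F}$. Theorem 3 completes the proof. ∎

### 3.2 The Profiled Anderson–Rubin Test

The likelihood ratio statistic for $\tau=t$ is the profiled AR statistic

$$S(t)=\inf\Big\{\sum_k\frac{(\hat a_k-t_k\hat b_k)^2}{\operatorname{Var}(\hat a_k-t_k\hat b_k)}:\ \sum_kw_kt_k=t\Big\}.$$

Let $c_K(\alpha)$ be the infimum of the constants $c$ such that $P(S(\tau)>c)\le\alpha$ in every design with $K$ cells. Projection bounds it by the $\chi^2_K$ quantile, while strong-identification asymptotics suggest $z_\alpha^2$.

For $\gamma,e\in\mathbb R^K$ with all $\gamma_k\ne0$, put $g_k(y)=\gamma_ky/(1+e_ky)$. Let $\Gamma(\gamma,e)$ be the set of $s\in\mathbb R^K$ at which $\sum_kg_k(s_k)$ is defined and equals zero. Let $D(\gamma,e)$ be the Euclidean distance from $Z\sim N(0,I_K)$ to $\Gamma(\gamma,e)$.

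**Lemma 2** (Geometric form of the size). *For each $K$ and $r>0$,*

$$\sup_{\text{designs}}P(S(\tau)>r^2)=\sup_{\gamma,e}P(D(\gamma,e)>r).$$

**Proof.** Write $w_k(\hat a_k-\theta_k\hat b_k)=\sigma_kZ_k$ and $\hat b_k=B_k+\lambda_kZ_k$, where $\sigma_k>0$ and the $B_k\sim N(b_k,v_k^2)$ are independent of $Z$. Substitute $w_k(t_k-\theta_k)=\sigma_kx_k/(1+\lambda_kx_k)$. The constraint becomes $x\in\Gamma(\sigma,\lambda)$, and the $k$th summand of $S(\tau)$ becomes

$$\frac{(Z_k-B_kx_k)^2}{1+v_k^2x_k^2}.\tag{9}$$

The substitution omits at most one value of $t_k$, where the summand is $B_k^2/v_k^2$.

Dropping the denominator in (9) and setting $s_k=B_kx_k$ gives $S(\tau)\le D(\sigma/B,\lambda/B)^2$, with coordinatewise division. Conditioning on $B$ proves one inequality.

For the other, fix $(\gamma,e)$. By reflecting coordinates, we may assume $\gamma_k>0$. Take $\sigma=\gamma$, $\lambda=e$ and $B_k=1+v\zeta_k$, with $\zeta_k$ independent standard normal, and let $v\to0$ along a sequence.

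Suppose that $S(\tau)\le r^2$ along a subsequence. Near-minimizers eventually avoid the omitted values, and they are bounded by (9). Hence $D(\gamma,e)\le r$. Fatou's lemma gives $\liminf P(S(\tau)>r^2)\ge P(D(\gamma,e)>r)$. ∎

**Theorem 4** (The best constant critical value). *For every $\alpha\in(0,1)$:*

*a) $c_K(\alpha)/\sqrt K\to1$ as $K\to\infty$;*

*b) $c_K(\alpha)>z_\alpha^2$ for every $K\ge3$.*

**Proof of a).** Put $M=K^{1/4}$.

For the lower bound, take $\gamma_k=1$ and $e_k=1/M$. The function $f(s)=\sum_kg_k(s_k)$ is concave on $(-M,\infty)^K$. Since $\max_k|Z_k|=o_p(M)$,

$$f(Z)=\sum_kZ_k-\frac1M\sum_k\frac{Z_k^2}{1+Z_k/M}=-(1+o_p(1))M^3,\qquad\|\nabla f(Z)\|=(1+o_p(1))M^2 .$$

Fix $\delta\in(0,1)$. With probability tending to one, the ball of radius $(1-\delta)M$ around $Z$ lies in $(-M,\infty)^K$. By concavity, $f\le-(\delta+o_p(1))M^3<0$ on that ball. Thus $P(D\ge(1-\delta)M)\to1$.

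For the upper bound, let $q=\lceil K^{1/8}\rceil$. We show that $D\le M+O_p(q)$, uniformly in $(\gamma,e)$. Call coordinate $k$ *weak* if $|e_k|>1/M$.

*Case 1: at least $q^2$ coordinates are weak.* Choose a set $J$ of exactly $q^2$ of them. Set $s_k=Z_k$ outside $J$, and let $y=-\sum_{k\notin J}g_k(Z_k)$. The equation $g_k(s_k)=y'$ has the solution $s_k=e_k^{-1}p/(1-p)$ whenever $p=e_ky'/\gamma_k\ne1$.

If $|e_jy/\gamma_j|\ge q$ for some $j\in J$, solve $g_j(s_j)=y$ and set the other coordinates in $J$ to zero. Otherwise solve $g_k(s_k)=y/q^2$ for each $k\in J$, which gives $|s_k|\le M/(q-1)$. Either way, $s\in\Gamma$ and $\|s_J\|\le Mq/(q-1)$. Therefore

$$D\le\|Z_J\|+Mq/(q-1)=M+O_p(q).$$

*Case 2: fewer than $q^2$ coordinates are weak.* Set those coordinates to zero, which adds $O_p(q)$ to the distance. From now on, use only the other coordinates, and rescale so that $\|\gamma\|=1$. Consider

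$$s(t)=Z+e+t\gamma,\qquad|t|\le q.$$

With probability tending to one, $\max_k|Z_k|\le q$, and hence $|e_ks_k(t)|\le1/2$ for all $k$ and $t$. On this event,

$$\sum_kg_k(s_k(t))=t+\gamma'Z+\sum_k\gamma_ke_k\big(1-s_k(t)^2\big)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac2{M^2}\sum_k|\gamma_k||s_k(t)|^3 .$$

Take $t=\pm q$, and note that $\sum_k|\gamma_k|\le M^2$. The third term has mean at most $2(1+q^2)/M=O(1)$ in absolute value, and variance $O(q^2/M^2)$. The bound on the remainder has expectation at most $CM^{-2}(M^2+q^3)=O(1)$.

The sum is therefore $\pm q+O_p(1)$ at $t=\pm q$. By continuity, with probability tending to one it vanishes at some $|t|\le q$. At that point, $\|s(t)-Z\|\le\|e\|+q\le M+q$. Lemma 2 now gives a). ∎

**Proof of b).** Take $\gamma_k=1$ and $e_k=\epsilon$. We show that, for fixed $r>0$ and as $\epsilon\to0$,

$$P(D>r)-2\Phi(-r)=\begin{cases}\dfrac{(K-1)(K-3)}{K}\,r\phi(r)\,\epsilon^2+O(\epsilon^4),&K\ge4,\\[2mm] \dfrac83\,r\phi(r)\,\epsilon^4+O(\epsilon^6),&K=3.\end{cases}\tag{10}$$

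Given (10), $P(D>z_\alpha)>\alpha$ for small $\epsilon$. The same inequality holds slightly above $z_\alpha$, so Lemma 2 gives b).

The variable $\epsilon D$ is the distance from $\epsilon Z$ to $\mathcal G=\{s:\sum_ks_k/(1+s_k)=0\}$. Near the origin, $\mathcal G$ is an analytic hypersurface with equation $\sum_ks_k=\|s\|^2+O(\|s\|^3)$. Let $n=(1,\dots,1)/\sqrt K$, and let $\nu$ be the unit normal with $\nu(0)=-n$. At the origin, all principal curvatures $\kappa_j$ equal $\kappa=2/\sqrt K$.

Choose a small piece $\mathcal G_0$ of $\mathcal G$ around the origin, and a small $d_0>0$. The map $(x,d)\mapsto x+d\nu(x)$ takes $\mathcal G_0\times(-d_0,d_0)$ diffeomorphically onto a neighborhood of the origin, where $|d|$ is the distance to $\mathcal G$. The point $\epsilon Z$ falls outside this neighborhood with exponentially small probability. Inside it, $d$ has density

$$\frac{e^{-d^2/(2\epsilon^2)}}{(2\pi\epsilon^2)^{K/2}}\int_{\mathcal G_0}\exp\Big(-\frac{\|x\|^2+2d\,x'\nu(x)}{2\epsilon^2}\Big)\prod_j\big(1+d\kappa_j(x)\big)\,\mathrm dA(x).$$

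The numerator of the exponent is $(1+\kappa d)\|x\|^2+O(\|x\|^3)$, and its unique minimum is at $x=0$. By Laplace's method, uniformly in $|d|<d_0$, the density equals

$$\epsilon^{-1}\phi(d/\epsilon)\big[h_0(d)+\epsilon^2h_1(d)+\epsilon^4h_2(d)+O(\epsilon^6)\big],$$

where the $h_j$ are smooth and $h_0(d)=(1+\kappa d)^{(K-1)/2}$.

Only the even part of the density of $y=d/\epsilon$ matters. It is

$$\phi(y)\Big[1+\epsilon^2\Big(h_1(0)+\frac{(K-1)(K-3)}{2K}\,y^2\Big)+O\big(\epsilon^4(1+y^4)\big)\Big].$$

The total mass is one up to an exponentially small error, which forces $h_1(0)=-(K-1)(K-3)/(2K)$. Since $\int_{|y|>r}(y^2-1)\phi(y)\,dy=2r\phi(r)$, this proves (10) for $K\ge4$.

For $K=3$, $h_0$ is affine and $h_1(0)=0$. The $\epsilon^4$ coefficient of the even part is then $h_2(0)+h_1''(0)y^2/2$. The same normalization makes it $h_2(0)(1-y^2)$, with remainder $O(\epsilon^6(1+y^4))$. It remains to show that $h_2(0)=-4/3$, where

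$$\frac1{2\pi\epsilon^2}\int_{\mathcal G_0}e^{-\|x\|^2/(2\epsilon^2)}\,\mathrm dA=1+\epsilon^4h_2(0)+O(\epsilon^6).\tag{11}$$

Use spherical coordinates

$$x_k=t\Big(\frac{\eta}{\sqrt3}+\sqrt{1-\eta^2}\,\sqrt{\tfrac23}\cos\big(\psi+\tfrac{2\pi k}3\big)\Big).$$

The power sums $p_j=\sum_kx_k^j$ are

$$p_1=\sqrt3\,t\eta,\quad p_2=t^2,\quad p_3=t^3\Big(\frac{\cos3\psi}{\sqrt6}+\sqrt3\,\eta+O(\eta^2)\Big),\quad p_4=t^4\Big(\frac12+O(\eta)\Big).$$

On $\mathcal G$, we have $p_1-p_2+p_3-p_4=O(t^5)$. After division by $t$, the implicit function theorem gives a smooth solution $\eta=\eta_1t+\eta_2t^2+\eta_3t^3+O(t^4)$, with

$$\eta_1=\frac1{\sqrt3},\qquad\eta_2=-\frac{\cos3\psi}{\sqrt{18}},\qquad\eta_3=-\frac1{2\sqrt3}.$$

The area element is $t\sqrt{1+Q}\,\mathrm dt\,\mathrm d\psi$, where

$$Q=t^2(\partial_t\eta)^2-\eta^2+\frac{(\partial_\psi\eta)^2}{1-\eta^2}=2\eta_1\eta_2t^3+\big(3\eta_2^2+(\partial_\psi\eta_2)^2+4\eta_1\eta_3\big)t^4+O(t^5).$$

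The average of $Q$ over $\psi$ is $(\frac1{12}+\frac14-\frac23)t^4+O(t^5)$. Hence the average of $\sqrt{1+Q}$ is $1-t^4/6+O(t^5)$. Under the radial density $\epsilon^{-2}te^{-t^2/(2\epsilon^2)}$, the mean of $t^4$ is $8\epsilon^4$. Comparing with (11) gives $h_2(0)=-4/3$, which proves (10). ∎

## 4 Discussion and Conclusion

Under Assumptions 1 and 2, the precision of GST's Wald interval can be kept with any number of cohorts, provided the smallest absolute first-stage $t$-statistic diverges and the interval is recentered. When the first stages are equally strong, the boundary is $F=2\log K$, and no valid procedure can lower it by a constant factor. The uncorrected interval can need $F$ much larger than $K$. The best constant for the profiled AR test replaces the normal quantile by about $K^{1/4}$.

These asymptotic statements give only a rough guide to practice, but the scales are relevant. GST's first-stage estimates, 0.622 and 0.641 with standard errors 0.067 and 0.054, correspond to $F$ near 86 and 141. If splitting each cohort into $G$ subgroups divides $F$ by $G$, both values fall below $2\log(2G)$ at $G=20$.

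The results have three limits. We have not shown that the Gaussian approximation holds for local linear estimators as $K$ grows. The constant $A$ in Theorem 3 is not evaluated, so $\mathcal C^*$ establishes attainability but needs calibration before use. With bounded effects and known strength, we locate the threshold only between $(\log K)/50$ and $(1+\varepsilon)\log K$.
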